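# A conjugate gradient algorithm for nonlinear equations without projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient algorithms for monotone equations usually follow each line search by a hyperplane projection. We ask whether this projection is needed. The three-term direction of Yuan and Hu has the opposite sign from the classical one of Zhang, Zhou, and Li, and the answer depends on this sign.

(i) Under a backtracking rule that keeps the relative change of the residual small enough, the Yuan–Hu direction solves every solvable continuous monotone equation without projection if and only if its parameters satisfy $2(1-\eta_1)>\eta_3+\eta_4\eta_1^2$. The classical direction fails on a plane rotation for all step lengths.

(ii) Let $\theta$ be the angle allowed by the sufficient descent and trust region inequalities. Plain steps along directions with these two properties can solve all solvable $L$-Lipschitz $\rho$-cohypomonotone equations if and only if $\rho L<\sin\theta$. In this whole range, given $L$ and $\rho$, we attain the optimal residual rate $O(1/k)$ at the last iterate, with one function evaluation per iteration.

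**MSC:** 65H10; 90C30; 47H05

**Keywords:** Conjugate gradient; Descent property; Trust region; Monotone equations; Global convergence

## 1 Introduction

Consider the model
$$h(x)=0,\qquad h:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$
The map $h$ is monotone if $(h(x)-h(x'))^T(x-x')\ge0$ for all $x,x'$. We write $h_k=h(x_k)$, $y_k=h_{k+1}-h_k$, and $s_k=x_{k+1}-x_k$. Conjugate gradient directions for (1.1) are commonly designed to have the sufficient descent and trust region properties
$$h_k^Td_k\le-c_1\|h_k\|^2,\qquad \|d_k\|\le c_2\|h_k\|,\qquad 0<c_1<c_2. \tag{1.2}$$
These confine $d_k$ to the angle $\theta=\arccos(c_1/c_2)$ around $-h_k$.

In minimization one would now take the plain step
$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.3}$$
For equations, $w_k=x_k+\alpha_kd_k$ serves only as a trial point. Following Solodov and Svaiter [2], one projects $x_k$ onto the hyperplane $h(w_k)^T(x-w_k)=0$ and evaluates $h$ again. This is the scheme of [1, 3, 4], and it remains standard [5, 6]. The spectral residual method [7] takes plain steps, but its general convergence theorem gives no information when the Jacobian is skew-symmetric.

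The three-term formula of Zhang, Zhou, and Li [8], written for equations, is
$$d_{k+1}=-h_{k+1}-\frac{(d_k^Th_{k+1})y_k-(h_{k+1}^Ty_k)d_k}{\|h_k\|^2},\qquad d_0=-h_0. \tag{1.4}$$
Yuan and Hu [1] proposed
$$d_{k+1}=-\eta_1h_{k+1}+(1-\eta_1)\frac{(d_k^Th_{k+1})y_k^*-(h_{k+1}^Ty_k^*)d_k}{\delta_k}, \tag{1.5}$$
where $\eta_1\in(0,1)$, $\eta_2,\dots,\eta_5>0$, and
$$y_k^*=h_{k+1}-\frac{\|h_{k+1}\|^2}{\|h_k\|^2}h_k,$$
$$\delta_k=\max\{\min(\eta_5|s_k^Ty_k^*|,|d_k^Ty_k^*|),\ \eta_2\|y_k^*\|\|d_k\|,\ \eta_3\|h_k\|^2\}+\eta_4\|d_k\|^2 .$$
The fractions in (1.4) and (1.5) enter with opposite signs. This is not discussed in [1], and the analysis there cannot detect it, because it uses only (1.2). We ask what the reversed sign does, and whether it lets (1.5) dispense with the projection.

The sign makes (1.5) a nonlinear relative of the optimistic method
$$x_{k+1}=x_k-ah_k-\gamma y_{k-1} \tag{1.6}$$
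of Popov [9]; see also [10, 11]. The role of $\gamma/a$ is played by
$$b=\frac{1-\eta_1}{\eta_3+\eta_4\eta_1^2}. \tag{1.7}$$
The critical ratio $1/2$ is already visible in the step bound for (1.6) in [11, Theorem 3.2]. The theory of (1.6) does not cover (1.5), whose coefficients depend on the iterates and which contains a multiple of $d_k$.

It is then natural to ask how far any direction with (1.2) can go by plain steps. The map $h$ is $\rho$-cohypomonotone, with $\rho\ge0$, if
$$(h(x)-h(x'))^T(x-x')\ge-\rho\|h(x)-h(x')\|^2\quad\text{for all }x,x'. \tag{1.8}$$
When (1.8) is required only with $x'$ equal to one fixed zero, it is the weak Minty condition [12].

For $L$-Lipschitz maps, the following is known when the directions are unrestricted. Under the weak Minty condition, (1.6) with suitable parameters converges for $\rho L<1$, with best residual $O(k^{-1/2})$ [13]. Under (1.8), methods based on Halpern's anchor [14] have residual $O(1/k)$. Lee and Kim [15] obtain this for $\rho L<1/2$, and Cai and Zheng [16] obtain it with one evaluation per iteration for $\rho L\le1/60$. Alacaoglu, Kim, and Wright [17] reach $\rho L<1$, also with constraints, using an inner loop that costs a logarithmic factor. In high dimension no deterministic method beats the order $1/k$, even on affine monotone equations [18]. These results do not provide (1.2) with prescribed constants.

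We prove the following.

- With a simple backtracking rule, (1.3) and (1.5) solve all solvable continuous monotone equations exactly when $b>1/2$. The parameters used for equations in [1] give $b\approx2.05$.
- Formula (1.4) with plain steps fails for every choice of step lengths. After its sign is reversed, it converges under the same backtracking rule.
- Plain steps along directions with (1.2) can solve all solvable $L$-Lipschitz $\rho$-cohypomonotone equations exactly when $\rho L<\sin\theta$.
- In that range, such steps attain $\|h_k\|=O(1/k)$ with one evaluation per iteration. Letting $\theta$ approach $\pi/2$ removes the inner loop and the logarithm of [17] for unconstrained equations.

Section 2 states the first algorithm, Sect. 3 proves its convergence, and Sect. 4 shows that the condition on $b$ is necessary. Sections 5–7 do the same for the second algorithm. The norm is Euclidean, $h_0\ne0$, and $R=\|x_0-x^*\|$ for the zero $x^*$ under consideration.

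## 2 The conjugate gradient algorithm without projection

We keep the direction (1.5), delete the projection, and replace the line search of [1] by
$$\|h(x_k+\alpha d_k)-h_k\|\le\sigma\|h_k\|. \tag{2.1}$$
Write $\eta=\eta_1$.

**Algorithm 2.1** (Three-term algorithm with plain steps)

- Step 1: Choose $x_0$, $\bar\alpha>0$, $r\in(0,1)$, and $\sigma\in(0,1/2]$. Set $d_0=-\eta h_0$, $\alpha_{-1}=\bar\alpha$, and $k=0$.
- Step 2: Let $\alpha_k$ be the largest of $\alpha_{k-1},r\alpha_{k-1},r^2\alpha_{k-1},\dots$ that satisfies (2.1).
- Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$, and compute $d_{k+1}$ by (1.5).
- Step 4: Increase $k$ by one and go to Step 2.

For continuous $h$, Step 2 is finite, and (2.1) gives $h_{k+1}\ne0$. We analyze the infinite sequence; in practice one stops when $\|h_k\|\le\varepsilon$.

## 3 Important characteristics

In this section the constants in $O(\cdot)$ depend only on $\eta_1,\dots,\eta_5$.

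**Lemma 3.1** *For all $k\ge0$,*
$$h_k^Td_k=-\eta\|h_k\|^2,\qquad\|d_k+\eta h_k\|=O(\sigma)\|h_k\|, \tag{3.1}$$
*and there are scalars $A_k=1+O(\sigma)$, $B_k=b+O(\sigma)$, and $C_k=O(\sigma)$ such that*
$$d_{k+1}=-\eta(A_kh_{k+1}+B_ky_k)+C_kd_k. \tag{3.2}$$

*Proof* Put $\nu_k=\|h_{k+1}\|^2/\|h_k\|^2$. By (2.1), $\nu_k=1+O(\sigma)$. Moreover,
$$y_k^*=\nu_ky_k+(1-\nu_k)h_{k+1},$$
so $\|y_k^*\|=O(\sigma)\|h_k\|$. The numerator in (1.5) is orthogonal to $h_{k+1}$, and its norm is at most $2\|d_k\|\|y_k^*\|\|h_{k+1}\|$. Since
$$\delta_k\ge\eta_3\|h_k\|^2+\eta_4\|d_k\|^2\ge2\sqrt{\eta_3\eta_4}\,\|h_k\|\|d_k\|,$$
we obtain (3.1) for $k\ge1$. It is trivial for $k=0$.

By (3.1), $\|d_k\|\ge\eta\|h_k\|$, and the first two entries of the maximum in $\delta_k$ are $O(\sigma)\|h_k\|^2$. Hence
$$\eta_3+\eta_4\eta^2\le\delta_k/\|h_k\|^2\le\eta_3+\eta_4\eta^2+O(\sigma). \tag{3.3}$$
Also $d_k^Th_{k+1}=-\eta\|h_k\|^2+d_k^Ty_k=(-\eta+O(\sigma))\|h_k\|^2$. Therefore
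$$b_k:=-\frac{(1-\eta)d_k^Th_{k+1}}{\eta\delta_k}=b+O(\sigma).$$
Now (3.2) holds with $A_k=1+b_k(1-\nu_k)$, $B_k=b_k\nu_k$, and $C_k=-(1-\eta)h_{k+1}^Ty_k^*/\delta_k$. □

We cannot treat $C_kd_k$ as an arbitrary error. On a slow rotation, steps with a small fixed relative error can spiral outward. The next lemma removes this term exactly. It extends the auxiliary sequence of Popov's method, using weights that depend on the future of the run.

**Lemma 3.2** *If $\sigma$ is small enough in terms of $\eta_1,\dots,\eta_5$, then there are points $z_k$ and numbers $a_k>0$, $k\ge1$, such that*
$$z_{k+1}=z_k-a_kh_k,\qquad a_k=\eta[(1+b)\alpha_k-b\alpha_{k+1}]+O(\sigma)\alpha_k, \tag{3.4}$$
$$\|z_k-x_k-\eta b\alpha_kh_k\|=O(\sigma)\alpha_k\|h_k\|. \tag{3.5}$$

*Proof* Take $\sigma$ so small that $|C_k|\le1/2$ for all $k$. Since $\alpha_k$ is nonincreasing, the series
$$\xi_k=\alpha_k+C_k\alpha_{k+1}+C_kC_{k+1}\alpha_{k+2}+\cdots$$
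converges, and $\xi_k=\alpha_k+C_k\xi_{k+1}=(1+O(\sigma))\alpha_k$. Define
$$\gamma_k=\eta\xi_kB_{k-1},\qquad z_k=x_k+\xi_kC_{k-1}d_{k-1}+\gamma_kh_{k-1}.$$
Then $\gamma_k=(\eta b+O(\sigma))\alpha_k$, and (3.5) follows from (2.1) and Lemma 3.1. By (3.2),
$$\begin{aligned}z_{k+1}-z_k&=\xi_k(d_k-C_{k-1}d_{k-1})+\gamma_{k+1}h_k-\gamma_kh_{k-1}\\&=-(\eta\xi_kA_{k-1}+\gamma_k-\gamma_{k+1})h_k .\end{aligned}$$
This is (3.4). Finally, $a_k\ge(\eta-O(\sigma))\alpha_k>0$ for small $\sigma$. □

**Assumption 1**

(i) The map $h$ is continuous and has a zero.

(ii) For every zero $x^*$ and every $x$, we have $h(x)^T(x-x^*)\ge0$.

Every monotone map satisfies (ii).

**Theorem 3.1** *Let $b>1/2$. There is $\sigma_0>0$, depending only on $\eta_1,\dots,\eta_5$, such that the following holds for $\sigma\le\sigma_0$ and all $\bar\alpha$ and $r$. Under Assumption 1, the sequence $\{x_k\}$ of Algorithm 2.1 converges to a zero of $h$, and*
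$$\sum_{k\ge0}\alpha_k^2\|h_k\|^2=O(R^2). \tag{3.6}$$
*If $h$ is also $L$-Lipschitz, then*
$$\min_{j<k}\|h_j\|=O\Big(\Big(\frac1{\bar\alpha}+\frac L{r\sigma}\Big)\frac R{\sqrt k}\Big), \tag{3.7}$$
*and each iteration uses one evaluation of $h$, apart from finitely many rejected trials in the whole run.*

*Proof* Fix a zero $x^*$ and $k\ge1$. Put $\Delta_k=\eta^2\alpha_k^2\|h_k\|^2$ and $t=\alpha_{k+1}/\alpha_k\in(0,1]$. By Lemma 3.2 and Assumption 1(ii),
$$\begin{aligned}\|z_{k+1}-x^*\|^2-\|z_k-x^*\|^2&\le-2a_kh_k^T(z_k-x_k)+a_k^2\|h_k\|^2\\&=[-2b(1+b-bt)+(1+b-bt)^2+O(\sigma)]\Delta_k\\&=[(1-bt)^2-b^2+O(\sigma)]\Delta_k.\end{aligned}$$
Also $\Delta_{k+1}=(t^2+O(\sigma))\Delta_k$. On $[0,1]$, the convex function $(1-bt)^2+t^2$ is at most $(1-b)^2+1$. Hence $E_k=\|z_k-x^*\|^2+\Delta_k$ satisfies
$$E_{k+1}\le E_k-(2b-1-O(\sigma))\Delta_k\le E_k-(b-\tfrac12)\Delta_k \tag{3.8}$$
when $\sigma_0$ is small enough.

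To bound $E_1$, note that
$$0\le h_1^T(x_1-x^*)\le(1+\sigma)\|h_0\|R-(1-\sigma)\eta\alpha_0\|h_0\|^2 .$$
Thus $\eta\alpha_0\|h_0\|\le3R$, and (3.1) and (3.5) give $E_1=O(R^2)$. Summing (3.8) proves (3.6).

It follows that $\alpha_kd_k\to0$ and $z_k-x_k\to0$. Since $E_k$ converges, $\|x_k-x^*\|$ converges for every zero $x^*$. In particular, $\{x_k\}$ is bounded. If $\alpha_k$ is eventually constant, then $h_k\to0$ by (3.6). Otherwise, the trial $\alpha_k/r$ is rejected for infinitely many $k$. Along these indices,
$$\sigma\|h_k\|<\|h(x_k+\alpha_kd_k/r)-h(x_k)\|\to0$$
by uniform continuity on bounded sets. In both cases some cluster point $\bar x$ is a zero. Since $\|x_k-\bar x\|$ converges, $x_k\to\bar x$.

Finally, (3.1) gives $\|d_k\|\le K\|h_k\|$ with $K=O(1)$. If $h$ is $L$-Lipschitz, every $\alpha\le\sigma/(KL)$ satisfies (2.1). Hence $\alpha_k\ge\underline\alpha:=\min\{\bar\alpha,r\sigma/(KL)\}$. This proves (3.7), and at most $\log(\bar\alpha/\underline\alpha)/\log(1/r)$ trials are rejected. □

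**Remark 3.1** Theorem 3.1 also holds for (1.4) with the sign of its fraction reversed. For that direction, $\|d_k\|\le2\|h_k\|$ implies $\|d_{k+1}+h_{k+1}\|\le4\sigma\|h_{k+1}\|$. For $\sigma\le1/4$, induction then gives Lemma 3.1 with $\eta=b=A_k=1$. The subsequent proofs use nothing else about the direction.

## 4 A test equation for the threshold

Identify $\mathbb R^2$ with $\mathbb C$, so that $u^Tv=\operatorname{Re}(u\bar v)$. For $\omega>0$, the map $h(x)=i\omega x$ is monotone, and its only zero is the origin.

**Theorem 4.1** *Let $h(x)=i\omega x$ and $x_0\ne0$.*

*(i) Suppose that $b\le1/2$. For any $\bar\alpha$, $r$, and $\sigma$, and any $\omega\le\sigma/(\sqrt2\,\eta\bar\alpha)$, Algorithm 2.1 gives $\|x_{k+1}\|\ge\|x_k\|$ for all $k$.*

*(ii) For any $\omega>0$ and any $\alpha_k>0$, the iteration (1.3)–(1.4) gives $\|x_{k+1}\|>\|x_k\|$ for all $k$.*

*Proof* For $d,y,v\in\mathbb C$,
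$$(d^Tv)y-(v^Ty)d=\operatorname{Im}(y\bar d)\,iv. \tag{4.1}$$
Indeed, both sides are real bilinear and antisymmetric in $(d,y)$, and they agree at $(1,i)$. So both directions have the form $d_k=-\eta(1-i\tau_k)h_k$ with $\tau_k$ real and $\tau_0=0$, where $\eta=1$ in case (ii). With $\zeta=\eta\alpha_k\omega$,
$$h_{k+1}=(1-\zeta\tau_k-i\zeta)h_k,\qquad \frac{\|x_{k+1}\|^2}{\|x_k\|^2}=1+\zeta[\zeta(1+\tau_k^2)-2\tau_k]. \tag{4.2}$$

(i) Let $\zeta=\eta\bar\alpha\omega<1$, and let $\tau_*\in(0,1)$ be the smaller root of $\zeta(1+\tau^2)=2\tau$. We show by induction that $\alpha_k=\bar\alpha$ and $\tau_k\in[0,\tau_*]$.

If $\tau_k\in[0,\tau_*]$, the step $\bar\alpha$ changes the residual by $\zeta\sqrt{1+\tau_k^2}\,\|h_k\|\le\sigma\|h_k\|$, so it is accepted. From (4.2),
$$y_k^*=[\zeta\tau_k-\zeta^2(1+\tau_k^2)-i\zeta]h_k .$$
Substituting into (1.5) and using (4.1), we find
$$\tau_{k+1}=\frac{(1-\eta)\|h_k\|^2}{\delta_k}\,\zeta\,\phi(\tau_k),\qquad\phi(\tau)=1-\tau^2+\zeta\tau(1+\tau^2).$$
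The fraction lies in $(0,b]$ by (3.3). On $[0,\tau_*]$ we have $\phi'(\tau)=\zeta(1+3\tau^2)-2\tau\ge0$, so $1\le\phi(\tau)\le\phi(\tau_*)=1+\tau_*^2$. Therefore
$$0\le\tau_{k+1}\le b\zeta(1+\tau_*^2)=2b\tau_*\le\tau_*.$$
This completes the induction. The bracket in (4.2) is nonnegative on $[0,\tau_*]$, which proves (i).

(ii) Here $y_k=i\omega\alpha_kd_k$, so $\operatorname{Im}(y_k\bar d_k)>0$. By (1.4) and (4.1), $\tau_{k+1}<0$. Hence the bracket in (4.2) is always positive. □

Thus the line search parameters of Algorithm 2.1 can be chosen so that it solves all solvable continuous monotone equations if and only if $b>1/2$.

## 5 Nonmonotone equations

We now prescribe the angle $\theta\in(0,\pi/2)$ and look for the best direction within it. After rescaling $d_k$, we may take $c_2=1$ and $c_1=\cos\theta$ in (1.2).

**Assumption 2**

(i) The map $h$ is $L$-Lipschitz, and $\rho L<\sin\theta$.

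(ii) There is a zero $x^*$ with $h(x)^T(x-x^*)\ge-\rho\|h(x)\|^2$ for all $x$.

Choose $\gamma$ with $\rho L<\gamma L<\sin\theta$, and put
$$\kappa=\gamma L,\qquad m=\gamma-\rho.$$
Then choose $\beta\in[0,1/5]$ and $\alpha>0$ such that
$$\alpha\le\frac{m(1-\kappa)^2}9,\qquad\arcsin\frac\kappa{1-\alpha L}+\arcsin\beta\le\theta. \tag{5.1}$$
All sufficiently small $\alpha$ and $\beta$ qualify.

**Algorithm 5.1** (Three-term algorithm with a trust region anchor)

- Step 1: Choose $x_0$. Set $h_{-1}=h_0$, $y_{-1}=0$, $\mu_{-1}=\beta L$, and $k=0$.
- Step 2: Set $z_k=x_k+\gamma h_{k-1}$ and
$$\mu_k=\min\Big\{\mu_{k-1},\frac{\beta\|h_k\|}{\|z_k-z_0\|}\Big\},\qquad p_k=h_k+\mu_k(z_k-z_0).$$
If $z_k=z_0$, take $\mu_k=\mu_{k-1}$.
- Step 3: Set $d_k=-(a_kp_k+\gamma y_{k-1})/\alpha$, where $a_k>0$ is chosen so that $\|d_k\|=\|h_k\|$.
- Step 4: Set $x_{k+1}=x_k+\alpha d_k$, increase $k$ by one, and go to Step 2.

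The direction combines $h_k$, $y_{k-1}$, and the accumulated displacement $z_k-z_0$, which takes the place of $d_{k-1}$. Step 3 only requires solving a scalar quadratic equation.

Anchoring the optimistic method is known (see, e.g., [19]), and so are adaptive anchor weights [20]. The new features are the two rules that enforce the angle. The anchor keeps its weight until the trust region forces it down, and $a_k$ places $d_k$ on the boundary of that region.

## 6 The global convergence of Algorithm 5.1

Put $\lambda_k=a_k\mu_k$.

**Lemma 6.1** *Under Assumption 2, Algorithm 5.1 is well defined, and*
$$h_k^Td_k\le-\cos\theta\,\|h_k\|^2,\qquad\|d_k\|=\|h_k\|. \tag{6.1}$$
*Moreover, $z_{k+1}=z_k-a_kp_k$, and*
$$\gamma\|y_{k-1}\|\le\alpha\|h_k\|,\qquad\tfrac23(1-\kappa)\alpha\le a_k\le\tfrac52\alpha,\qquad\lambda_k\le\tfrac12\beta(1-\kappa). \tag{6.2}$$

*Proof* Since $mL\le\kappa<1$, (5.1) gives $\alpha L\le(1-\kappa)^2/9$. Hence $\kappa'=\kappa/(1-\alpha L)$ satisfies $1-\kappa'\ge\frac89(1-\kappa)$.

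We argue by induction. For $k\ge1$, the previous step has length $\alpha\|h_{k-1}\|$. Thus $\|y_{k-1}\|\le\alpha L\|h_{k-1}\|$ and $\|h_k\|\ge(1-\alpha L)\|h_{k-1}\|>0$. Consequently,
$$\gamma\|y_{k-1}\|\le\kappa'\alpha\|h_k\|,$$
and this also holds for $k=0$. Step 2 gives $\|p_k-h_k\|\le\beta\|h_k\|$, so
$$\tfrac45\|h_k\|\le\|p_k\|\le\tfrac65\|h_k\|. \tag{6.3}$$
The equation $\|ap_k+\gamma y_{k-1}\|=\alpha\|h_k\|$ therefore has exactly one positive root $a_k$, and
$$(1-\kappa')\alpha\|h_k\|\le a_k\|p_k\|\le(1+\kappa')\alpha\|h_k\|.$$
Together with (6.3) and $\mu_k\le\beta L$, this gives (6.2).

If $\|v\|\le q\|u\|$ with $q<1$, then the angle between $u$ and $u+v$ is at most $\arcsin q$. Hence the angle between $d_k$ and $-p_k$ is at most $\arcsin\kappa'$, and the angle between $p_k$ and $h_k$ is at most $\arcsin\beta$. Now (5.1) yields (6.1). The formula for $z_{k+1}$ follows by substitution. □

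**Lemma 6.2** *Under Assumption 2, $\|z_k-x^*\|\le2R$ and $\|z_k-z_0\|\le4R$ for all $k$. If $\beta=0$, then*
$$\sum_{k\ge0}\|h_k\|^2\le\frac{12R^2}{m(1-\kappa)\alpha}. \tag{6.4}$$

*Proof* By Assumption 2(ii) and (6.2),
$$h_k^T(z_k-x^*)\ge-\rho\|h_k\|^2+\gamma h_k^Th_{k-1}\ge(m-\alpha)\|h_k\|^2\ge\tfrac m2\|h_k\|^2 .$$
Put $\tilde a_k=a_k/(1-\lambda_k)$. By (5.1) and (6.2), $a_k\le\tilde a_k\le m/2$. Therefore
$$\|z_k-\tilde a_kh_k-x^*\|^2\le\|z_k-x^*\|^2-\tfrac12ma_k\|h_k\|^2. \tag{6.5}$$
Since $z_{k+1}=(1-\lambda_k)(z_k-\tilde a_kh_k)+\lambda_kz_0$, induction gives $\|z_k-x^*\|\le\|z_0-x^*\|\le(1+\kappa)R$. This proves the first two bounds. If $\beta=0$, then $\lambda_k=0$, and summing (6.5) proves (6.4). □

For the fast rate, assume (1.8). We use the Yosida regularization of $h$, as in [17, 21], but only in the analysis. Since $\kappa<1$, the contraction principle gives for each $z$ a unique $Y(z)$ with $Y(z)=h(z-\gamma Y(z))$. Applying (1.8) at $z-\gamma Y(z)$ and $z'-\gamma Y(z')$ gives
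$$(Y(z)-Y(z'))^T(z-z')\ge m\|Y(z)-Y(z')\|^2. \tag{6.6}$$
Define
$$Y_k=Y(z_k),\qquad e_k=h_k-Y_k,\qquad G_k=Y_k+\mu_k(z_k-z_0)=p_k-e_k,$$
$$M=\frac4{1-\kappa},\qquad V_k=(\|G_k\|^2+M\|e_k\|^2)^{1/2}.$$

**Lemma 6.3** *Suppose that Assumption 2 and (1.8) hold and that $\beta>0$. Then*
$$\tfrac23\|h_k\|\le V_k\le\tfrac32\|h_k\|, \tag{6.7}$$
$$\mu_{k+1}V_{k+1}\le\sqrt{1-\lambda_k}\ \mu_kV_k. \tag{6.8}$$

*Proof* Since $h_k=h(z_k-\gamma h_{k-1})$ and $Y_k=h(z_k-\gamma Y_k)$, we have
$$\|e_k\|\le\kappa\|h_{k-1}-Y_k\|. \tag{6.9}$$
The right side is at most $\kappa(\|y_{k-1}\|+\|e_k\|)$. By (6.2),
$$\|e_k\|\le\frac{\alpha L}{1-\kappa}\|h_k\|\le\frac{1-\kappa}9\|h_k\|.$$
With (6.3), this gives $V_k^2\le[(\frac65+\frac19)^2+\frac4{81}]\|h_k\|^2\le\frac94\|h_k\|^2$. Conversely, $M\ge4$ gives
$$\|h_k\|\le\tfrac54(\|G_k\|+\|e_k\|)\le\tfrac54\cdot\tfrac{\sqrt5}2V_k\le\tfrac32V_k.$$
This proves (6.7).

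We next follow one step with $\mu_k$ held fixed. Put $u=Y_{k+1}-Y_k$ and $\lambda=\lambda_k$, and let
$$\hat G=Y_{k+1}+\mu_k(z_{k+1}-z_0)=(1-\lambda)G_k+u-\lambda e_k .$$
Convexity of the squared norm gives
$$\|\hat G\|^2\le(1-\lambda)\|G_k\|^2+2G_k^Tu+\frac{\|u\|^2}{1-\lambda}+\lambda\|e_k\|^2.$$
By (6.6), $p_k^Tu\le-(m/a_k)\|u\|^2$. Since $G_k=p_k-e_k$ and $\lambda\le1/2$, we obtain
$$\|\hat G\|^2\le(1-\lambda)\|G_k\|^2+2\|e_k\|^2-\Big(\frac{2m}{a_k}-3\Big)\|u\|^2 .$$
By (6.9), $\|e_{k+1}\|\le\kappa\|e_k\|+\|u\|$, and so
$$\|e_{k+1}\|^2\le\kappa\|e_k\|^2+\frac{\|u\|^2}{1-\kappa}.$$
From (5.1) and (6.2),
$$\frac{2m}{a_k}\ge\frac7{(1-\kappa)^2}\ge3+\frac M{1-\kappa},\qquad2+M\kappa=M\Big(1-\frac{1-\kappa}2\Big)\le M(1-\lambda).$$
Combining these estimates yields
$$\hat V:=(\|\hat G\|^2+M\|e_{k+1}\|^2)^{1/2}\le\sqrt{1-\lambda}\,V_k. \tag{6.10}$$

It remains to change the weight. Put $q=\mu_k/\mu_{k+1}\ge1$. If $q>1$, then $\mu_{k+1}\|z_{k+1}-z_0\|=\beta\|h_{k+1}\|$, and hence
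$$q=\frac{\mu_k\|z_{k+1}-z_0\|}{\beta\|h_{k+1}\|}\le\frac{\beta\|h_k\|+\lambda\|p_k\|}{\beta(1-\alpha L)\|h_k\|}\le\frac85\cdot\frac98<2 .$$
By Step 2 and (6.7),
$$\|G_{k+1}-\hat G\|\le(q-1)\beta\|h_{k+1}\|\le\tfrac12(q-1)V_{k+1}.$$
The triangle inequality gives $V_{k+1}\le\hat V+\frac12(q-1)V_{k+1}$. Since $q(3-q)\ge2$ on $[1,2]$, it follows that
$$V_{k+1}\le\frac{2\hat V}{3-q}\le q\hat V.$$
With (6.10), this is (6.8). □

**Theorem 6.1** *Under Assumption 2, every direction of Algorithm 5.1 satisfies (6.1), and $\{x_k\}$ is bounded.*

*(i) If $\beta=0$, then $h_k\to0$, and (6.4) holds.*

*(ii) If $\beta>0$ and $h$ is $\rho$-cohypomonotone, then for every $k\ge1$,*
$$\|h_k\|\le\frac{54R}{\beta(1-\kappa)\alpha\,k}. \tag{6.11}$$

*Proof* The proof of Lemma 6.2 gives $\frac m2\|h_k\|\le\|z_k-x^*\|\le2R$. So $h_k$ and $x_k=z_k-\gamma h_{k-1}$ are bounded. By Lemmas 6.1 and 6.2, only (ii) remains.

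Put $D=6R/\beta$. We claim that
$$V_k\le D\mu_k\quad\text{for all }k. \tag{6.12}$$
At the start, $e_0=0$ and $V_0=\|h_0\|\le LR=\mu_0R/\beta$. If $\mu_{k+1}=\mu_k$, then $V_{k+1}\le V_k$ by (6.8). If $\mu_{k+1}<\mu_k$, then (6.7) and Lemma 6.2 give
$$V_{k+1}\le\tfrac32\|h_{k+1}\|=\frac{3\mu_{k+1}\|z_{k+1}-z_0\|}{2\beta}\le D\mu_{k+1}.$$
So (6.12) follows by induction.

Let $W_k=\sqrt{\mu_kV_k}>0$. By (6.12), $W_k\le\sqrt D\,\mu_k$ and $V_k\le\sqrt D\,W_k$. By (6.8),
$$\frac1{W_{k+1}}\ge\frac{(1-\lambda_k)^{-1/4}}{W_k}\ge\frac1{W_k}+\frac{a_k\mu_k}{4W_k}\ge\frac1{W_k}+\frac{a_k}{4\sqrt D}.$$
Summing gives $W_k\le4\sqrt D/\sum_{j<k}a_j$. Therefore
$$\|h_k\|\le\tfrac32\sqrt D\,W_k\le\frac{6D}{\sum_{j<k}a_j},$$
and the lower bound on $a_j$ in (6.2) proves (6.11). □

**Remark 6.1** For monotone $h$, every positive angle suffices. Take $\rho=0$, $\kappa=\beta=\theta/8$, and $\alpha=\kappa(1-\kappa)^2/(9L)$. Then (5.1) holds, and (6.11) becomes $\|h_k\|=O(LR/(\theta^2k))$ with an absolute constant. With $\theta=0$, the residual increases at every step on the equation of Sect. 4.

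## 7 The exact range of the trust region directions

Scaled rotations are the usual test for particular methods under (1.8); see [22]. Here one of them defeats every direction with (1.2).

**Theorem 7.1** *Fix $L>0$, $\rho\ge0$, and $0<c_1<c_2$, and let $\cos\theta=c_1/c_2$.*

*(i) If $\rho L<\sin\theta$, then there is an iteration (1.3) that satisfies (1.2), uses one evaluation per step, and gives $\|h_k\|\le CLR/k$ for every solvable $L$-Lipschitz $\rho$-cohypomonotone equation. The constant $C$ depends only on $\theta$ and $\rho L$.*

*(ii) If $\rho L\ge\sin\theta$, then there is a solvable linear equation of this class in $\mathbb R^2$ on which every iteration (1.3) with (1.2), $\alpha_k>0$, and $x_0\ne0$ has strictly increasing residuals.*

*Proof* (i) Apply Theorem 6.1(ii), multiplying the directions by $c_2$ and dividing the step length by $c_2$. The numbers $\kappa$, $\beta$, and $\alpha L$ can be chosen in terms of $\theta$ and $\rho L$ alone.

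(ii) Let $h(x)=Le^{i(\pi/2+\theta)}x$. Then
$$h(x)^Tx=-L\sin\theta\,\|x\|^2\ge-\rho\|h(x)\|^2,$$
so (1.8) holds by linearity. The vector $-h_k$ makes the angle $\pi/2-\theta$ with $x_k$. By (1.2), $d_k$ is nonzero and makes an angle of at most $\theta$ with $-h_k$. Hence $d_k^Tx_k\ge0$, and $\|h_{k+1}\|=L\|x_{k+1}\|>L\|x_k\|=\|h_k\|$. □

By Theorem 6.1(i), $\rho L<\sin\theta$ is also the exact range for convergence of the residual under the weak Minty condition. The order $1/k$ in Theorem 7.1(i) is optimal among dimension-free bounds, by the lower bound of [18].

## 8 Conclusion

(i) The reversed sign in the Yuan–Hu direction can replace the hyperplane projection. Under (2.1) with small $\sigma$, it does so for all solvable continuous monotone equations exactly when $b>1/2$.

(ii) For plain steps on $L$-Lipschitz $\rho$-cohypomonotone equations, the constants in (1.2) determine exactly how much nonmonotonicity can be tolerated:
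$$\rho L<\sqrt{1-c_1^2/c_2^2}.$$
Within this range, they do not prevent the optimal order of convergence.

(iii) We have not computed $\sigma_0$, and we report no numerical experiments. We do not know whether a direction built only from $h_{k+1}$, $y_k$, and $d_k$ can satisfy (1.2) and attain the rate $O(1/k)$ by plain steps.
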